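# The Throughput Cost of Inexact Comparisons in Pick-and-Compare Scheduling for Static Multihop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pick-and-compare scheduler draws a random schedule in every slot and tests it against the one in use. The scheme of Ashok Krishnan and Sharma lets the new schedule win even when its weight is only $1-\alpha$ times the old one. We ask how much throughput this slack costs, and how much is lost to gossip noise in the same test. We assume fixed channels, independent comparison errors, and a sampler that varies slowly with the queues and is near-optimal with probability at least $e^{-b}$. For pure slack we find the worst-case efficiency exactly. With $a=-\ln(1-\alpha)$ fixed and $b\to\infty$, it is asymptotic to $\sqrt{2b/(a(1-\alpha))}\,e^{-\sqrt{2ab}}$. If each weight is estimated afresh from $L$ exponential samples, then, as $b\to\infty$ and $a\to0$, it is
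$$\exp\Big(-\frac{b}{2\ln b}\Big(a+\sqrt{a^2+4(\ln b)/L}\Big)\Big)+o(1).$$
An unbiased test of this kind therefore needs $L\gg b^2/\ln b$, while a small bias towards the old schedule makes $L\gg b$ sufficient. We also show that the original scheme, with fixed slack and exact sums, supports only an $O(1/n)$ fraction of the capacity of $n$ non-interfering links.

## I. Introduction and Literature Review

The controller of a multihop wireless network must decide in every slot which links transmit, at what power, and for which flow. Maximizing the *weight*, the sum over links of rate times differential backlog, is throughput optimal [1], [2]. This maximization is global and usually hard. In [3] it was shown that it is enough to draw a random *challenger* in each slot and keep the heavier of the challenger and the *incumbent*. The challenger need only be optimal with some probability $\beta>0$, which is typically exponentially small in the size of the network.

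In a distributed implementation the comparison is inexact. In [4] the weights are estimated by gossip, and in [5] this is extended to power control under the SINR model. These works place a margin in favour of the incumbent, so that a comparison lowers the weight only with probability much smaller than $\beta$.

The Quality-of-Service (QoS) scheme of [6] places the margin on the other side. It accepts any challenger with at least $1-\alpha$ times the incumbent's weight, and its stability bound charges a single factor $1-\alpha$ for this. In [7] a soft comparison that may accept a slightly lighter challenger is studied for time-varying channels, with the tolerance charged in every slot. Since good challengers are about $1/\beta$ slots apart, an argument of that kind requires $\alpha\ll\beta$.

Related rules appear outside networking. Accepting slightly worse candidates is called threshold accepting [8]. With independent candidates it gives the $\delta$-exceedance records studied in [9] for particular distributions. The closest result to ours is Lemma 6 of [10]: one pass through $n$ items with an imprecise comparator can end about $\log n/\log\log n$ tolerances below the maximum. The ladder examples below adapt that construction. Comparison noise is interpreted as a temperature in [11], and noisy random search with averaging and a vanishing margin is analysed in [12].

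We ask how small comparison errors accumulate, and what fraction of capacity survives them. Write $b=\ln(1/\beta)$. For fixed channels, independent errors and slowly varying samplers, we obtain the following.

- For pure slack, the worst-case efficiency has an exact variational formula and explicit asymptotics (Theorem 1).
- For every error law, we give upper and lower bounds in terms of its tail (Theorem 2).
- For gossip with a vanishing bias of either sign, the bounds meet as $b\to\infty$ (Theorem 3). The critical slack is $(\ln b)/b$, which is exponentially larger than $\beta$ but still tends to zero. Without bias, the critical number of gossip samples is $b^2/\ln b$.

The main new step is a bound on the accumulated loss that holds for every admissible sampler and matches the ladder examples. The results also show that the stability lemma of [6] is false as stated.

Section II sets up the model and Section III defines the scheme. Section IV proves the worst-case results, and Section V shows that the losses occur for two natural samplers, including that of [6].

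## II. System Model

Consider a finite slotted network $(V,E)$ with fixed channel gains. A schedule $s$ specifies the active links and their powers, and gives link $ij$ a rate $r_{ij}(s)$. Any bounded measurable rate function is allowed, including $\log_2(1+\mathrm{SINR}_{ij})$.

Let $q_i^c(t)$ be the backlog at node $i$ destined for $c$, with $q_c^c=0$. Only queues from which the destination is reachable are used. Arrivals are nonnegative reals, i.i.d. over slots, with mean vector $\lambda$ and finite second moments. They join the queues at the end of the slot. We write $|q|$ for the $\ell_1$ norm and put
$$\Delta_{ij}(q)=\max_c\,(q_i^c-q_j^c)^+,\qquad W_q(s)=\sum_{ij\in E}\Delta_{ij}(q)\,r_{ij}(s),\qquad W_q^*=\sup_sW_q(s).$$
The schedule used in slot $t$ is $S_t$. Each active link with $\Delta_{ij}>0$ serves a flow attaining the maximum.

The network is *stable* if $\limsup_T T^{-1}\sum_{t<T}\mathbb E|q(t)|<\infty$. Let $\Lambda$ be the capacity region. A policy *supports the fraction* $\rho$ if the network is stable whenever $\lambda+\epsilon\mathbf 1\in\rho\Lambda$ for some $\epsilon>0$.

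We use two standard facts about backpressure routing [2], [13]. With $\Phi(q)=\frac12\sum_{i,c}(q_i^c)^2$, there is a constant $C$ such that
$$\mathbb E\big[\Phi(q(t+1))-\Phi(q(t))\mid q(t),S_t\big]\le C+\langle\lambda,q(t)\rangle-W_{q(t)}(S_t),\tag{1}$$
and
$$\langle\lambda',q\rangle\le W_q^*\quad\text{for all }\lambda'\in\Lambda.\tag{2}$$
Enlarging $C$, we also have $|W_q(s)-W_{q'}(s)|\le C|q-q'|$ and $\mathbb E|q(t+1)-q(t)|\le C$.

## III. A Distributed Scheme with Inexact Comparisons

When the backlog is $q$, the challenger is drawn from a law $\nu_q$, called the *sampler*. We make two assumptions, both of which appear in [7]. Let $\alpha_1\in[0,1)$ and $\beta=e^{-b}\in(0,1)$.

**(P1)** For every $q$, $\ \nu_q\{s:W_q(s)\ge(1-\alpha_1)W_q^*\}\ge\beta$.

**(P2)** For every $M$, $\ \sup_{|q'-q|\le M}\|\nu_{q'}-\nu_q\|_{TV}\to0$ as $|q|\to\infty$.

Every sampler that ignores the queues satisfies (P2). So does the queue-proportional sampler of [6] when there are no QoS flows and backlogs are not truncated. Its truncated version is treated separately in Section V.

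The inexactness of the comparison is described by a real random variable $Z$. Positive values favour the challenger.

> **Algorithm 1: Pick-and-compare with error $Z$.** In each slot $t$:
>
> 1. Draw $\tilde S_t$ from $\nu_{q(t)}$.
> 2. Let $Z_t$ be a fresh independent copy of $Z$.
> 3. If $e^{Z_t}W_{q(t)}(\tilde S_t)\ge W_{q(t)}(S_{t-1})$, set $S_t=\tilde S_t$. Otherwise set $S_t=S_{t-1}$.
> 4. Transmit using $S_t$ and backpressure routing.

With exact sums, the test of [6] is the constant $Z=a=-\ln(1-\alpha)$. Our $\alpha$ is called $\alpha_2$ there.

The gossip estimator [14] works as follows. Each node draws $L$ exponential variables whose rate is its share of a weight $W$. The nodes compute the $L$ coordinatewise minima and invert their average. We assume that the minima are computed exactly, so the estimate is $LW/\Gamma$ with $\Gamma\sim\mathrm{Gamma}(L,1)$. Estimating the two weights independently in each slot gives
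$$Z=a+X_L,\qquad X_L=\ln(\Gamma/\Gamma'),$$
where $\Gamma'$ is an independent copy of $\Gamma$. We put $X_\infty=0$. A negative $a$ is a margin in favour of the incumbent.

The **worst-case efficiency** $\rho(b,Z)$ is the supremum of all $\rho\in[0,1]$ such that Algorithm 1 supports the fraction $(1-\alpha_1)\rho$ for every network, every $\alpha_1$, and every sampler satisfying (P1) and (P2).

## IV. Performance Analysis

We measure a schedule by its logarithmic gap below the target weight in (P1). Over a long period, the incumbent's gap crosses each level equally often in both directions. The following definition records this.

Let $F$ and $\pi$ be probability measures on $[0,\infty]$, representing the gaps of the challenger and the incumbent. Write $F(x)=F([0,x])$, which is zero for $x<0$, and $G(x)=\pi((x,\infty])$. Call $(F,\pi)$ *balanced* if $F(0)\ge\beta$ and, for all $x,m\ge0$,
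$$\mathbb P(Z\ge-m)\,F(x)\,G(x+m)\le\int_{[0,x]}\mathbb E\big[(F(y+Z)-F(x))^+\big]\,\pi(dy).\tag{3}$$

**Lemma 1.** *If $\int e^{-y}\pi(dy)\ge\rho_0$ for every balanced pair, then $\rho(b,Z)\ge\rho_0$.*

*Proof.* We may assume $0<\rho_0\le1$. Let $\lambda+\epsilon\mathbf 1\in(1-\alpha_1)\rho_0\Lambda$, and put $w_q=(1-\alpha_1)W_q^*$. By (2),
$$\langle\lambda,q\rangle+\epsilon|q|\le\rho_0w_q.\tag{4}$$
In particular, $\epsilon|q|\le w_q\le C|q|$. For $q\ne0$ define the gap $D_q(s)=\big(\ln(w_q/W_q(s))\big)^+\in[0,\infty]$.

We claim that for each $\eta>0$ there are $T$ and $M$ such that, whenever $q(0)=q$ with $|q|\ge M$, and for any initial incumbent,
$$\frac1T\sum_{t<T}\mathbb E\,e^{-D_q(S_t)}\ge\rho_0-\eta.\tag{5}$$

Suppose not. Then, for each $n$, there are initial states with arbitrarily large $|q|$ that violate (5) for $T=n$. By Markov's inequality, $\max_{t<n}|q(t)-q|\le Cn^2$ with probability at least $1-1/n$. Choose $|q|$ so large that, on this event, for all $t<n$,
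$$\sup_s|W_{q(t)}(s)-W_q(s)|\le w_q/n,\qquad\|\nu_{q(t)}-\nu_q\|_{TV}\le1/n.\tag{6}$$

Take $t$ uniform on $\{0,\dots,n-1\}$, and put $Y=D_q(S_{t-1})$ and $Y'=D_q(\tilde S_t)$. Let $\pi_n$ be the law of $Y$, and let $F_n$ be the law of $D_q$ under $\nu_q$. The law of $(Y,Y',Z_t)$ is within $2/n$ in total variation of
$$\mu_n=\pi_n\otimes F_n\otimes\mathrm{law}(Z).$$
Since $[0,\infty]$ is compact, along a subsequence $\pi_n\to\pi$ and $F_n\to F$ weakly. Then $F(0)\ge\beta$ and $\int e^{-y}\pi(dy)\le\rho_0-\eta$.

Fix $x,m\ge0$ and $\delta,z_0>0$. For large $n$, (6) has two consequences.

- If $Y>x+m+\delta$, $Y'\le x$ and $Z_t\ge-m$, the challenger is accepted.
- If $Y\le x<Y'$, $Z_t\le z_0$ and the challenger is accepted, then $Y'\le Y+Z_t+\delta$.

The number of passages of the gap from $(x,\infty]$ to $[0,x]$ exceeds the number of reverse passages by at most one. Hence
$$\mathbb P(Z\ge-m)\,F_n(x)\,\pi_n((x+m+\delta,\infty])\le\mu_n\{y\le x\le y'\le y+z+\delta\}+\mathbb P(Z>z_0)+o(1).$$

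Suppose $x$ is not an atom of $F$. The interval on the left is open and the set on the right is closed, so the portmanteau theorem applies. Letting $n\to\infty$, then $z_0\to\infty$ and $\delta\downarrow0$, gives (3). Both sides of (3) are right-continuous in $x$, so it holds for all $x\ge0$. Thus $(F,\pi)$ is balanced, a contradiction. This proves (5).

Take $\eta=\epsilon/(2C)$ and sum (1) over $T$ slots. Replacing $q(t)$ by $q$ on the right changes the expected sum by at most a constant depending on $T$. Since $W_q(s)\ge w_qe^{-D_q(s)}$, (4) and (5) give
$$\mathbb E\,\Phi(q(T))-\Phi(q)\le C_T-T\epsilon|q|/2$$
for $|q|\ge M$. After enlarging $C_T$ this holds for all $q$. Summing over successive blocks of $T$ slots proves stability. ∎

**Lemma 2.** *Let $\kappa>0$, $m\ge0$ and $p=\mathbb P(Z\ge-m)>0$. Then*
$$\rho(b,Z)\ge\exp\Big(-m-\frac{b+p^{-1}\,\mathbb E e^{\kappa Z}}{\kappa}\Big).$$

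*Proof.* Let $(F,\pi)$ be balanced. Call $x\ge0$ *steep* if $F(x+u)>e^{\kappa u}F(x)$ for some $u>0$. We may take $u$ rational, so the steep set is measurable.

We first show that its Lebesgue measure is at most $b/\kappa$. This is the covering argument behind F. Riesz's rising sun lemma. Take a compact set of points that are steep with some rational $u\ge1/n$. Starting from its least point, cover it greedily by finitely many disjoint intervals $[x_i,x_i+u_i)$, where $u_i\ge1/n$ witnesses that $x_i$ is steep. Then
$$\kappa\sum_iu_i\le\sum_i\ln\frac{F(x_i+u_i)}{F(x_i)}\le\ln\frac1{F(0)}\le b.$$
Inner regularity and $n\to\infty$ give the bound.

If $x$ is not steep, then $(F(y+Z)-F(x))^+\le F(x)e^{\kappa(y+Z-x)}$. So (3) gives
$$G(x+m)\le p^{-1}\,\mathbb Ee^{\kappa Z}\int_{[0,x]}e^{-\kappa(x-y)}\pi(dy).$$
The right side has integral at most $\mathbb Ee^{\kappa Z}/(p\kappa)$ over $x\ge0$. Using $G\le1$ on the steep set, we obtain
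$$\int y\,\pi(dy)\le m+\int_0^\infty G(x+m)\,dx\le m+\frac b\kappa+\frac{\mathbb Ee^{\kappa Z}}{p\kappa}.$$
Jensen's inequality and Lemma 1 finish the proof. ∎

The upper bounds need only a single link with finitely many power levels.

**Lemma 3.** *Consider one link with rates $1=v_0>v_1>\dots>v_k\ge0$. Suppose that the sampler picks a level at most $j$ with probability $F_j$, regardless of the queue. While the queue is positive, the level in use is a Markov chain. This chain has a stationary law $\pi$ such that no fraction above $\sum_j\pi_jv_j$ is supported. For $j<j'$,*
$$\pi_j\,(F_{j'}-F_j)\,\mathbb P(e^Zv_{j'}\ge v_j)\le F_j.\tag{7}$$
*In particular, $\rho(b,Z)\le\sum_j\pi_jv_j$ if $F_0\ge\beta$.*

*Proof.* Here $\Lambda=[0,1]$. Let exactly $\lambda>0$ units arrive in each slot. The queue is then positive from slot 1 on, and cancels from the comparison. The time-averaged laws of the resulting finite chain converge to a stationary law $\pi$. If $\lambda>\sum_j\pi_jv_j$, the mean backlog grows linearly.

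In stationarity, the probability flow from levels at most $j$ to levels above $j$ equals the reverse flow. The former is at least the left side of (7), and the latter is at most $F_j$. Finally, $F_0\ge\beta$ gives (P1) with $\alpha_1=0$. ∎

**Theorem 1 (pure slack).** *Let $\alpha\in(0,1)$ and $a=-\ln(1-\alpha)$. For every $b>0$,*
$$\rho(b,a)=\inf\Big\{\sum_{k\ge0}(1-\alpha)^k\,\xi_k\prod_{j<k}(1-\xi_j)\ :\ \xi_j\in(0,1],\ \prod_{j\ge0}\xi_j\ge\beta\Big\}.\tag{8}$$
*Moreover $\rho(b,a)\ge e^{-\sqrt{2ab}}$, and for fixed $\alpha$, as $b\to\infty$,*
$$\rho(b,a)\sim\sqrt{\frac{2b}{a(1-\alpha)}}\;e^{-\sqrt{2ab}}.\tag{9}$$

*Proof.* For an admissible sequence $\xi$, let $J$ be the index of the first success in independent trials with success probabilities $\xi_0,\xi_1,\dots$. The sum in (8) is $v(\xi)=\mathbb Ee^{-aJ}$.

*Lower bound in (8).* Let $(F,\pi)$ be balanced. Put $F_k=F(ka)$, $G_k=G(ka)$ and $G_{-1}=1$. In (3) take $m=0$ and $x=ka$. The integrand vanishes for $y\le(k-1)a$ and is otherwise at most $F_{k+1}-F_k$. Therefore
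$$F_kG_k\le(G_{k-1}-G_k)(F_{k+1}-F_k).\tag{10}$$
With $\xi_k=F_k/F_{k+1}$, this says $G_k\le(1-\xi_k)G_{k-1}$. Also $\prod_k\xi_k\ge F_0\ge\beta$.

Thus, if $Y\sim\pi$, then $\lceil Y/a\rceil$ is stochastically dominated by $J$. It follows that $\mathbb Ee^{-Y}\ge v(\xi)$, and Lemma 1 applies.

*Upper bound in (8).* Given $\xi$ and $k$, use Lemma 3 with
$$v_j=e^{-aj},\qquad F_j=\prod_{i=j}^{k-1}\xi_i\qquad(0\le j\le k).$$
From level $j$, exactly the challengers of level at most $j+1$ are accepted. Flow balance therefore gives (10) with equality at each index below $k$, where now $G_j=\sum_{i>j}\pi_i$. So $\pi$ is the law of $\min(J,k)$. Letting $k\to\infty$ gives $\rho(b,a)\le v(\xi)$.

*The bound for all $b$.* Write $v(\xi)=e^{-x}$. By Markov's inequality,
$$\xi_k\le\mathbb P(J\le k)\le e^{ak-x}.\tag{11}$$
Hence $b\ge\sum_k\ln(1/\xi_k)\ge\sum_{k\ge0}(x-ak)^+\ge x^2/(2a)$.

*Proof of (9).* Let $K_*=\sqrt{2b/a}$. For an integer $K\ge1$ put
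$$y_K=\frac bK+\frac{a(K-1)}2=\sqrt{2ab}-\frac a2+\frac{a(K-K_*)^2}{2K}.$$

First let $K$ be the largest integer with $aK(K-1)\le2b$. Then $K\le K_*+1$ and $a(K-1)\le y_K\le aK$. Take $\xi_k=e^{ak-y_K}$ for $k<K$, and $\xi_k=1$ otherwise. The product is $\beta$, and
$$v(\xi)\le(K+1)e^{-y_K}\le\bar v:=(K_*+2)\,e^{a/2-\sqrt{2ab}}.$$

Conversely, let $\xi$ be admissible with $v(\xi)\le\bar v$, and now take $K=\lfloor K_*-b^{1/5}\rfloor$. By (11), $\mathbb P(J<K)\le\bar ve^{aK}\to0$. The inequality of arithmetic and geometric means gives
$$v(\xi)\ge\mathbb P(J\ge K)\sum_{k<K}e^{-ak}\xi_k\ge(1-o(1))Ke^{-y_K}=(1-o(1))\,\bar v,$$
uniformly in $\xi$. Since $e^{a/2}=(1-\alpha)^{-1/2}$, (9) follows. ∎

Lemma 1 of [6] assumes that the schedule in use is within a factor $1-\alpha_1$ of optimal with probability at least $\beta$, and within a factor $1-\alpha$ of its predecessor with probability at least $1-\beta_2$. It concludes that every fraction below
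$$(1-\alpha_1)(1-\alpha)-2\sqrt{\beta_2/\beta}\tag{12}$$
is supported. The ladders above satisfy these hypotheses for arbitrarily small $\alpha_1$ and $\beta_2$, so (9) contradicts that conclusion. The results of [4], [5] are unaffected, because their margin favours the incumbent.

We now turn to random errors.

**Theorem 2 (general errors).** *Let $b>e$, and let $m\ge0$ satisfy $\mathbb P(Z\ge-m)\ge\frac12$. Put*
$$g(d)=\ln\frac{b}{\mathbb P(Z\ge d)},\qquad\ell=\sup_{d>0}\frac{bd}{g(d)},$$
*where the ratio is zero if $g(d)=\infty$. Then, for every $d>0$,*
$$e^{-m-(1+\epsilon_b)\ell}\le\rho(b,Z)\le e^{\,d-bd/g(d)}+\frac2{\ln b}.$$
*Here $\epsilon_b$ depends only on $b$ and tends to zero as $b\to\infty$.*

*Proof.* If $\ell=\infty$, the lower bound is trivial. If $\ell=0$, then $Z\le0$ almost surely, and we let $\kappa\to\infty$ in Lemma 2.

Otherwise put $\kappa=b/\ell$. The definition of $\ell$ gives $\mathbb P(e^{\kappa Z}\ge u)\le\min(1,b/u)$ for all $u>0$. Integrating, $\mathbb Ee^{\theta\kappa Z}\le b^\theta/(1-\theta)$ for $\theta\in(0,1)$. Lemma 2, applied with $\theta\kappa$, yields
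$$-\ln\rho(b,Z)\le m+\frac\ell\theta\Big(1+\frac{2b^{\theta-1}}{1-\theta}\Big).$$
Taking $\theta=1-(\ln b)^{-1/2}$ proves the lower bound.

For the upper bound let $k=\lfloor b/g(d)\rfloor$. If $k=0$, there is nothing to prove. Otherwise use Lemma 3 with $v_j=e^{-jd}$ and $F_j=e^{-(k-j)g(d)}$, so that $F_0\ge\beta$. For $j<k$, (7) gives
$$\pi_j\le\frac1{(e^{g(d)}-1)\,\mathbb P(Z\ge d)}\le\frac1{b-1}.$$
Since $k\le b/\ln b$, we get $\sum_j\pi_jv_j\le e^{-kd}+2/\ln b$. ∎

The two bounds meet when $m$ is small and a small $d$ nearly attains the supremum. For gossip this gives a closed formula.

**Theorem 3 (gossip).** *Let $b\to\infty$ and $a\to0$, with $a$ of either sign. Let $L\in\{1,2,\dots,\infty\}$ depend on $b$ arbitrarily. Then*
$$\rho(b,a+X_L)=e^{-\ell_0}+o(1),\qquad\ell_0=\frac b{2\ln b}\Big(a+\sqrt{a^2+\frac{4\ln b}L}\Big).$$

*Proof.* Since $X_L$ is symmetric, we may always take $m=|a|$. We will use that $e^{-(1+o(1))x}=e^{-x}+o(1)$ uniformly in $x\ge0$.

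For finite $L$, the density of $X_L$ is
$$\frac L2\binom{2L}L4^{-L}\cosh(x/2)^{-2L}\ge\frac{\sqrt L}4e^{-Lx^2/4}.$$
Here we used $\binom{2L}L\ge4^L/(2\sqrt L)$ and $\cosh u\le e^{u^2/2}$. Integrating over $[x,x+L^{-1/2}]$ gives
$$\mathbb P(X_L\ge x)\ge\tfrac14\exp\big(-(x\sqrt L+1)^2/4\big),\qquad x\ge0.\tag{13}$$
For finite $L$, let $\kappa$ be the positive root of $a\kappa+\kappa^2/L=\ln b$, so that $\ell_0=b/\kappa$. By passing to subsequences, it suffices to treat three cases.

*Case $L=\infty$.* Here $\ell=\ell_0=a^+b/\ln b$. Apply Theorem 2, with $d=a$ when $a>0$. When $a\le0$, use $\rho\le1$ as the upper bound.

*Case $L\le\sqrt b$.* We have $\kappa\le|a|L+\sqrt{L\ln b}=o(b)$, so $e^{-\ell_0}\to0$. By (13), $g(1)=O(\sqrt b)$. Theorem 2 with $d=1$ shows that $\rho\to0$ as well.

*Case $\sqrt b<L<\infty$.* Put
$$d=a+2\kappa/L=\sqrt{a^2+4(\ln b)/L}.$$
Then $d\to0$ and $\kappa/L\to0$. By (13),
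$$g(d)\le\ln(4b)+\big(\kappa/\sqrt L+\tfrac12\big)^2=(1+o(1))\big(\ln b+\kappa^2/L\big)=(1+o(1))\,\kappa d.$$
Theorem 2 now gives $\rho\le e^{-\ell_0}+o(1)$.

For the lower bound fix $\theta\in(0,1)$. The product formula for the gamma function gives
$$\ln\mathbb Ee^{\theta\kappa X_L}=\ln\frac{\Gamma(L+\theta\kappa)\,\Gamma(L-\theta\kappa)}{\Gamma(L)^2}=-\sum_{j\ge L}\ln\Big(1-\frac{\theta^2\kappa^2}{j^2}\Big)=(1+o(1))\frac{\theta^2\kappa^2}L.$$
This is eventually at most $\theta\kappa^2/L$, so $\mathbb Ee^{\theta\kappa Z}\le b^\theta$. By Lemma 2,
$$-\ln\rho\le|a|+(1+2b^{\theta-1})\,\ell_0/\theta.$$
Let $b\to\infty$ and then $\theta\uparrow1$. ∎

Within the range of Theorem 3, the sign of $a$ separates three behaviours.

| Test | Exponent | When the efficiency tends to 1 |
|---|---|---|
| Slack, $a>0$ | $\ell_0\ge ab/\ln b$, with equality at $L=\infty$ | only if $a=o((\ln b)/b)$, whatever $L$ is |
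| Unbiased, $a=0$ | $\ell_0=b/\sqrt{L\ln b}$ | if and only if $L\gg b^2/\ln b$ |
| Margin, $a<0$ | $\ell_0\le b/(\lvert a\rvert L)$ | if $L\gg b$ and $a=-\sqrt{b/L}$ |

The last row is the regime of [4], [5]. The second shows that removing their margin nearly squares the number of samples required. For example, when $\beta=1/N!$, the worst-case critical slack is of order $1/N$, and the critical sample size without a margin is of order $N^2\ln N$.

## V. Case Studies

The ladders in Section IV were designed to be bad. We now show that the losses also occur for natural samplers.

The first case is one link made of $n$ equal subchannels. The sampler switches each subchannel on with an independent fair coin. Using every challenger without any comparison supports the fraction $1/2$.

**Theorem 4.** *On this link let $Z=X_L$ with $L=L(n)<\infty$, and let $n\to\infty$. If $L\gg n^2/\ln n$, a fraction $1-o(1)$ is supported. If $L=o(n^2/\ln n)$, no fraction above $\frac12+o(1)$ is supported.*

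*Proof.* The first claim is Theorem 3 with $b=n\ln2$.

For the second, apply Lemma 3, taking the level $j$ to be the number of idle subchannels. Thus $v_j=1-j/n$. Fix $\epsilon\in(0,\frac14)$, put $h=\lceil\epsilon^{-1}\ln n\rceil$, and take $n$ so large that $h\le\epsilon n$.

Let $j\le(\frac12-2\epsilon)n$. For $i<j+h$,
$$\binom n{i+1}\Big/\binom ni\ge\frac{1+2\epsilon}{1-2\epsilon}\ge e^{4\epsilon},$$
so $F_{j+h}\ge n^4F_j$. Also $\ln(v_j/v_{j+h})\le2h/n$, and (13) gives $\mathbb P(X_L\ge2h/n)\ge n^{-o(1)}$.

By (7), all these levels have $\pi_j\le n^{-3}$ for large $n$. Hence $\sum_j\pi_jv_j\le\frac12+2\epsilon+n^{-2}$. ∎

The second case is the scheme of [6] itself, with its gossip estimates replaced by exact sums. Take $n\ge2$ disjoint links, each carrying one flow. Cross gains are zero, while direct gains, noise and peak power equal one. Power $p$ gives rate $\log_2(1+p)$, and $\Lambda=[0,1]^n$. No flow has a QoS constraint, so the priority weights of [6] play no role.

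In that scheme, source $i$ joins the challenger independently with probability $u_i/\sum_ju_j$, where $u_i=\min(q_i,B)$. It then draws its power uniformly from $[0,1]$. The challenger is accepted if it has at least $1-\alpha$ times the incumbent's weight.

**Theorem 5.** *For each $\alpha\in(0,1)$ there is $C_\alpha<\infty$ such that, for all $n\ge2$ and $1\le B<\infty$, this network is unstable under independent Poisson arrivals of rate $\lambda\ge C_\alpha/n$ per link. Hence no fraction above $C_\alpha/n$ is supported.*

*Proof.* Put $\tau=\sqrt{1-\alpha}$ and
$$\mathcal C=\{q:\ \min_iq_i\ge B,\ \ \min_iq_i\ge\tau\max_iq_i\}.$$
In $\mathcal C$ each source joins the challenger with probability $1/n$. Until $q$ first leaves $\mathcal C$, we may therefore take the challengers from an infinite i.i.d. sequence. Let the $t$-th have $K_t$ active links and total rate $R_t\le K_t$.

In $\mathcal C$, any challenger with at least $\tau$ times the incumbent's total rate is accepted. So, before the exit, challenger $t$ is used for at most
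$$H_t=\min\{v\ge1:R_{t+v}\ge\tau K_t\}$$
slots. The initial schedule is displaced no later than the first $t$ with $R_t\ge\tau n$, which is almost surely finite.

For $1\le k\le n$ let $j_k=\lceil\sqrt\tau\,k\rceil$. An active link has rate at least $\sqrt\tau$ with probability $\zeta=2-2^{\sqrt\tau}>0$. Hence
$$\mathbb P(R_0\ge\tau k)\ge\zeta^k\,\mathbb P(K_0=j_k).$$
Since $K_0$ is $\mathrm{Binomial}(n,1/n)$, we have $\mathbb P(K_0=i+1)/\mathbb P(K_0=i)\le1/(i+1)$ for $1\le i<n$.

Let $I_{it}$ indicate that link $i$ is active in challenger $t$. By symmetry,
$$\mathbb E[I_{it}H_t]=\frac1n\sum_{k=1}^n\frac{k\,\mathbb P(K_0=k)}{\mathbb P(R_0\ge\tau k)}\le\frac{C_0}n,\qquad C_0=\sum_{k\ge1}k\,\zeta^{-k}\frac{j_k!}{k!}.$$
The constant $C_0$ depends only on $\alpha$. It is finite because $j_k!/k!\le1/(k-j_k)!$ and $k-j_k$ grows linearly.

The sequence $(I_{it}H_t)_t$ is a fixed function of the shifts of an i.i.d. sequence, so the ergodic theorem applies. Together with the strong law for the arrivals, it gives an almost surely finite $\Xi$, determined by the arrivals and challengers alone, such that
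$$\Big(\lambda-\frac{3C_0}n\Big)T-\Xi\le q_i(T)-q_i(0)\le\Big(\lambda+\frac{C_0}n\Big)T+\Xi\tag{14}$$
for all $i$ and all $T$ up to and including the exit time.

Take $C_\alpha=4C_0/(1-\tau)$. Then $\lambda-3C_0/n\ge\tau(\lambda+C_0/n)>0$. Choose $y$ with $\mathbb P(\Xi\le y)\ge\frac12$, and then $Q$ so large that
$$Q-y\ge\max\{B,\ \tau(Q+1+y)\}.$$
If all $q_i(0)\in[Q,Q+1]$ and $\Xi\le y$, then (14) rules out an exit from $\mathcal C$, and every queue grows linearly. From any initial state, for $Q$ large enough, Poisson arrivals produce such a state in one slot with positive probability. The mean backlog therefore grows linearly. ∎

With exact sums, the parameter $\beta_2$ in [6] can be made arbitrarily small, so (12) would promise a fraction independent of $n$. In fact the total arrival rate that can be stabilized under symmetric load stays bounded, although the links do not interfere.

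## VI. Conclusions and Future Work

Small comparison errors accumulate in pick-and-compare scheduling. For fixed channels, independent errors and slowly varying samplers, the accumulation is governed by $\ln(1/\beta)$. We have found its worst-case cost exactly for a constant slack, and up to $o(1)$ for gossip with a vanishing bias. The design lesson is that the margin should favour the incumbent: extra gossip cannot repair a fixed slack in the worst case, and an unbiased test needs nearly quadratically many samples.

The error terms in Theorems 2 and 3 decay slowly, so sharper bounds for moderate networks would be useful. We have not treated fading channels, errors correlated across slots, or the switching QoS weights of [6].
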